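# Covering Positive Examples by Halfspaces When Every Small Subset Is Separable

Claude

*Autonomous unpublished manuscript*

We study the following question on inferring a union of halfspaces in $d$ dimensions: if any $q$ positive points can be separated from all negative points by one halfspace, how many such halfspaces are needed to cover all positive points? No bound in terms of $d$ exists if $q\le d/2$. We prove that $O(d^3\log d)$ halfspaces suffice as soon as $q>d/2$. For $q=\lfloor\alpha d\rfloor$ with any fixed $1/2<\alpha<1$, we show that the worst case is $\Theta(d)$. The upper bounds come from a sampling theorem which is tight up to a constant factor: with probability at least $1-2^{-t}$, every halfspace containing $r=\lfloor d/2\rfloor+t$ random points of a set contains an $\Omega(t^2/r^2)$ fraction of that set.

## 1 Introduction

Let $POS$ and $NEG$ be finite sets of *positive* and *negative examples* in $\mathbb R^d$. All halfspaces are closed, and a halfspace is *valid* if it contains no point of $NEG$. Deciding whether two valid halfspaces cover $POS$ is NP-hard [1, 12]. Akutsu and Ott [1] showed that the minimum number of valid halfspaces covering $POS$ is at least as hard to approximate as the chromatic number.

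Small sets of positive examples play two roles in [1]. The reduction from coloring is built from pairs of positive points which cannot share a valid halfspace. In the other direction, Algorithm 2 of [1] covers a small random sample by arbitrary valid halfspaces, and center points are used to show that many further points are then covered. This suggests asking what happens when no small set is in conflict, and how small the sample can be. We call a set *coverable* if it is contained in one valid halfspace.

**Problem 1.**
Determine the supremum $c(d,q)$ of the number of valid halfspaces needed to cover $POS$, over all instances in $\mathbb R^d$ in which every set of at most $q$ positive points is coverable.

For a finitely supported probability distribution $\mu$ on $\mathbb R^d$ and a finite set $R$, let $D_\mu(R)$ be the minimum of $\mu(h)$ over all halfspaces $h\supseteq R$.

**Problem 2.**
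Determine the infimum $\Delta(d,r)$, over all $\mu$, of the expectation of $D_\mu(R)$, where $R$ consists of $r$ independent draws from $\mu$.

Carathéodory's theorem gives $c(d,d+1)=1$. The general $(p,q)$-theorems [2, 11] also work with $d+1$ points at a time. For smaller $q$, results are known for special families of halfspaces. Halfspaces tangent to a paraboloid correspond to piercing balls in $\mathbb R^{d-1}$. Here Danzer [6] obtained the bound 4 for $d=3$ and $q=2$, and Karasev [10] obtained a bound linear in $d$ for $q=d-1$. Pinchasi [15] lowered the fractional Helly number for planar families of small union complexity. A theorem of Nill and Padrol [13] implies that two facets cover the vertices of a $d$-polytope if any $q>2d/3$ vertices lie on a common facet.

Close to Problem 2 are the estimates in [9, 18] for the probability that the convex hull of a sample contains a given point. In general position this event needs at least $d+1$ draws. Patel and Vempala [14] use far fewer draws, but they assume a margin and choose the halfspace at random.

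To our knowledge, Problems 1 and 2 have not been studied in the range between $d/2$ and $d$. Throughout, we put $k=\lfloor d/2\rfloor$ and $n=|POS|$, and the constants in $O(\cdot)$ are absolute. We prove that
$$d-q+2\;\le\; c(d,q)\;\le\; O\!\left(d\,\frac{q^2}{t^2}\log\frac{2q}{t}\right)\qquad (q=k+t\le d,\ t\ge1),$$
$$\frac{t^2}{400\,r^2}\;\le\;\Delta(d,r)\;\le\;\frac{t^2}{r^2}\qquad (r=k+t,\ t\ge 1),$$
whereas $c(d,q)=\infty$ for $q\le k$ and $\Delta(d,r)=0$ for $r\le k$.

Thus Problem 2 is solved up to a constant factor, and so is Problem 1 when $q/d$ stays away from $1/2$ and $1$. Near these two ends our bounds on $c(d,q)$ do not match. The upper bound holds for every family of halfspaces. In particular, a linear bound for balls holds already for $q\ge 0.51d$ instead of $q=d-1$.

For fixed $d$, the mere finiteness of $c(d,k+1)$ can be derived from the Clarkson–Shor bound [5] and the method of [2], but that calculation loses a factor exponential in $d$. Our contributions are the sharp dependence on $d$ and $t$ in the sampling theorem, the polynomial bounds which follow from it, and the linear lower bound.

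## 2 Lower Bound Results

We first use the classical trigonometric moment curve. For $d\ge2$ and $\theta\in\mathbb R/\mathbb Z$, let
$$\phi(\theta)=(\cos2\pi\theta,\ \sin2\pi\theta,\ \ldots,\ \cos2\pi k\theta,\ \sin2\pi k\theta),$$
with a zero appended if $d$ is odd. Let $X_n=\{\phi(j/n)\mid 0\le j<n\}$.

Take between one and $k$ disjoint open arcs, with midpoints $m_i$ and lengths $\ell_i$. The function
$$f(\theta)=\prod_i\bigl(\cos\pi\ell_i-\cos2\pi(\theta-m_i)\bigr)\tag{1}$$
is negative exactly on these arcs. It is a nonconstant trigonometric polynomial of degree at most $k$, and hence an affine function of $\phi(\theta)$. So $f\ge0$ defines a halfspace which omits exactly these arcs of the curve.

**Proposition 1.**
For $d\ge2$ and $n>k$, there is an instance in which a set of positive points is coverable if and only if it has at most $k$ elements. Hence $c(d,q)=\infty$ for $q\le k$.

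(Proof)
Let $POS=X_n$, and let $NEG$ consist of the barycenters of all $(k+1)$-element subsets of $X_n$. No $k+1$ positive points are coverable. For a nonempty set $T$ of at most $k$ positive points, apply (1) to the arcs between consecutive points of $T$. Then $f$ is zero on $T$ and negative on $X_n-T$. It is therefore negative on $NEG$. □

**Proposition 2.**
$\Delta(d,r)=0$ for $1\le r\le k$, and $\Delta(d,r)\le t^2/r^2$ for $r=k+t$ with $t\ge1$.

(Proof)
The case $d=1$ is trivial. Otherwise let $\mu$ be uniform on $X_n$, where $n>r$. If $r\le k$, the preceding proof gives $D_\mu(R)\le r/n$.

For $r>k$, generate $R$ by drawing $r$ uniform points of $\mathbb R/\mathbb Z$ and rounding them down to multiples of $1/n$. Take the $k$ longest gaps between the unrounded points, and shorten each by $1/n$ at its upper end, discarding those which disappear. The resulting open arcs contain no rounded point. An arc coming from a gap of length $\ell$ contains at least $n\ell-2$ multiples of $1/n$.

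The $i$-th longest gap has expected length $\frac1r\sum_{j=i}^r\frac1j$ [7]. Using (1), we obtain
$$E[D_\mu(R)]\le 1-\frac1r\sum_{i=1}^k\sum_{j=i}^r\frac1j+\frac{2k}{n}
=\frac1r\sum_{j=k+1}^r\Bigl(1-\frac kj\Bigr)+\frac{2k}n\le\frac{t^2}{r^2}+\frac{2k}{n}.$$
Both claims follow by letting $n\to\infty$. □

Above $d/2$ we use a different construction, in the spirit of the Venetian blinds of fractal geometry [8]. The negative points lie very close to the origin. The positive points lie in intersections of "blinds", each of which is a thin neighborhood of finitely many parallel $(d-q)$-flats. No $q$ points of one blind surround the origin, but $d-q+1$ valid halfspaces always miss a point which lies in nearly all of the blinds.

**Theorem 1.**
$c(d,q)\ge d-q+2$ for $1\le q\le d$.

(Proof)
Let $b=\binom dq$ and $M=qb$. Choose $q\times d$ matrices $A_1,\ldots,A_M$ such that any $b$ of their vectors of $q\times q$ minors are linearly independent in $\mathbb R^b$. They can be chosen one at a time. Indeed, the minors are linearly independent polynomials, so each choice only has to avoid a set of measure zero.

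For a $q$-dimensional linear subspace $L$, let $Q_L$ be a $d\times q$ matrix whose columns form an orthonormal basis of $L$. Put $\delta_j(L)=|\det(A_jQ_L)|$. By the Cauchy–Binet formula, fewer than $b$ of these numbers vanish. The $b$-th smallest of them is thus a positive continuous function on the compact space of all $L$, and it is bounded below by some $\eta>0$.

Let $J(L)=\{j\mid\delta_j(L)\ge\eta\}$. This set omits fewer than $b$ indices, and $J(L')\subseteq J(L)$ for all $L'$ sufficiently close to $L$.

We construct open sets $B_1,\ldots,B_M\subseteq\mathbb R^d$ and a number $\gamma>0$ with the following properties:

- (i) For each $j$, the convex hull of any $q$ or fewer points of $B_j$ has distance at least $\gamma$ from the origin.
- (ii) For each $L$ and each unit vector $v\in L$, there is $x\in L$ such that $\|x-v\|<1$ and $x\in B_j$ for all $j\in J(L)$.

Suppose that $B_1,\ldots,B_{j-1}$ have been chosen so that (ii) holds for the indices below $j$. For $j=1$ this is witnessed by $x=v$. The pairs $(L,v)$ with $j\in J(L)$ form a compact set $F$. If $F$ is empty, put $B_j=\emptyset$.

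Otherwise, consider $(L,v)\in F$ and a witness $x$ for it. The matrix $A_j$ maps every $L'$ near $L$ isomorphically onto $\mathbb R^q$, and the solution $x'\in L'$ of $A_jx'=y$ depends continuously on $(L',y)$. Hence there are open neighborhoods $\mathcal N$ of $(L,v)$ and $Y$ of $A_jx$ such that, for all $(L',v')\in\mathcal N$ and $y\in Y$,
$$\|x'-v'\|<1\quad\text{and}\quad x'\in B_i\ \text{ for all } i\in J(L') \text{ with } i<j .$$

Cover $F$ by finitely many of the sets $\mathcal N$. Pick one point from each corresponding set $Y$, in such a way that any $q$ or fewer picked points are linearly independent. For some $\varepsilon>0$, all convex hulls of at most $q$ picked points have distance at least $2\varepsilon$ from the origin.

Let $B_j$ be the preimage under $A_j$ of the open $\varepsilon$-neighborhood of the picked points. Then (ii) holds for the indices up to $j$. Moreover, every convex combination $z$ of at most $q$ points of $B_j$ satisfies $\|A_jz\|\ge\varepsilon$, and so $\|z\|\ge\varepsilon/\|A_j\|$. After $M$ steps, the least of these bounds serves as $\gamma$.

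We now define the instance. Let $G$ be the set of points of norm less than 2 which lie outside fewer than $b$ of the sets $B_j$. Put $\gamma'=\gamma/(2\sqrt d)$. Let $POS$ be a finite subset of $G$ such that every point of $G$ is within distance $\gamma'$ of $POS$. Let $NEG=\{\pm\frac\gamma2e_1,\ldots,\pm\frac\gamma2e_d\}$, where the $e_i$ are the standard basis vectors.

Since $M>q(b-1)$, any $q$ points of $G$ lie in a common $B_j$. By (i), their convex hull misses the closed ball of radius $\gamma/2$ around the origin. They are therefore coverable.

Finally, let $K=d-q+1$, and consider valid halfspaces $w_i\cdot x\ge\theta_i$ with $\|w_i\|=1$ for $i=1,\ldots,K$. Validity implies $\theta_i>\frac\gamma2\|w_i\|_\infty\ge\gamma'$. Take a $q$-dimensional subspace $L$ orthogonal to $w_1,\ldots,w_{K-1}$. Take a unit vector $v\in L$ such that the projection of $w_K$ onto $L$ is a nonpositive multiple of $v$.

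The point $x$ given by (ii) belongs to $G$ and satisfies $v\cdot x>0$. Thus $w_i\cdot x\le0$ for all $i$. A positive point $p$ within distance $\gamma'$ of $x$ has $w_i\cdot p\le\gamma'<\theta_i$ for all $i$, so it is not covered. □

## 3 A Sampling Theorem in $d$-Dimensions

Consider points $x_1,\ldots,x_N\in\mathbb R^d$, with repetitions allowed. A set $T\subseteq\{1,\ldots,N\}$ is *separable* if $T=\{i\mid x_i\in h\}$ for some halfspace $h$.

We need to count separable sets of size slightly above $d/2$ without losing a factor exponential in $d$. The proof combines two known ideas. One is the reversal of the objective function in proofs of the upper bound theorem [16]. The other is the counting of optima of linear programs by random sampling [4, 5]. Related bounds for vertices of arrangements are given in [17].

**Proposition 3.**
Let $r=k+t$ with $t\ge1$, and let $N>r$. The number of separable sets of size $r$ is at most
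$$8\sum_{u=t}^{r}u\binom N{r-u}\Bigl(\frac{3er}{t}\Bigr)^{u}.$$

(Proof)
For a separable set $T$, some affine function is positive on the points indexed by $T$ and negative on the others. A small perturbation of the points therefore destroys no separable set. Writing $x[j]$ for the $j$-th coordinate of $x$, we may assume that, for every $l\le d$, any $l+1$ or fewer of the vectors $(1,x_i[1],\ldots,x_i[l])$ are linearly independent.

Let $T$ be separable with $|T|=r$. Let $l$ be the least integer such that a separating function can be chosen to depend only on the first $l$ coordinates. Since $0<r<N$, we have $l\ge1$. The coefficient of the $l$-th coordinate can be normalized to $\sigma\in\{1,-1\}$. For $y=(y_0,\ldots,y_{l-1})\in\mathbb R^l$, define
$$g_i(y)=y_0+y_1x_i[1]+\cdots+y_{l-1}x_i[l-1]+\sigma x_i[l].$$
Any $l$ of the gradients $\nabla g_i$ are independent, and no $l+1$ of the $g_i$ have a common zero.

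The polyhedron
$$Z=\{y\mid g_i(y)\ge0\ (i\in T),\ \ g_i(y)\le0\ (i\notin T)\}$$
is nonempty. We claim that it is bounded. Otherwise some $v\neq0$ satisfies $\nabla g_i\cdot v\ge0$ for $i\in T$ and $\nabla g_i\cdot v\le0$ for $i\notin T$. At most $l-1$ of these inequalities are tight, and their gradients are independent, so a perturbation of $v$ makes all of them strict. This separates $T$ by the first $l-1$ coordinates, contrary to the choice of $l$.

For each $l$, fix a vector $z\in\mathbb R^l$ outside the span of any $l-1$ of the gradients. Let $y^*$ be a vertex of $Z$ minimizing $z\cdot y$. Exactly $l$ of the $g_i$ vanish at $y^*$. Split their indices into $I\subseteq T$ and $O$ disjoint from $T$, and put $a=|I|$ and $b=|O|$. Then $V=\{i\mid g_i(y^*)>0\}$ equals $T-I$. By linear programming duality and the choice of $z$, there are $\lambda_i>0$ such that
$$z\cdot(y-y^*)=\sum_{i\in I}\lambda_ig_i(y)-\sum_{i\in O}\lambda_ig_i(y)\qquad\text{for all }y.\tag{2}$$

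We count the sets $T$ with given $(\sigma,a,b)$, which also fixes $l=a+b$. Put $s=\min(a,b)\le k$ and $u=r-s$. Then $t\le u\le r$ and $|V|\le u$. Let $S$ be a random subset of $\{1,\ldots,N\}$ containing each index independently with probability $\pi=d/(d+u)$.

Suppose first that $a\le b$. Fix $I$, in one of $\binom Ns$ ways. Associate with $T$ the event that $O\subseteq S$ and $V\cap S=\emptyset$. In this event, (2) shows that $y^*$ is the unique *minimizer* of $z\cdot y$ subject to
$$g_i(y)=0\ \ (i\in I),\qquad g_i(y)\le0\ \ (i\in S).$$
Since $y^*$ and $I$ determine $T$, the events associated with different sets $T$ are disjoint.

If $b<a$, fix $O$ instead, again in one of $\binom Ns$ ways. Associate with $T$ the event that $I\subseteq S$ and $V\cap S=\emptyset$. Now (2) shows that $y^*$ is the unique *maximizer* of $z\cdot y$ subject to
$$g_i(y)=0\ \ (i\in O),\qquad g_i(y)\le0\ \ (i\in S).$$
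Since $y^*$ and $O$ determine $T$, these events are also disjoint.

In both cases each event has probability at least $\pi^d(1-\pi)^u$. The number of events is thus at most
$$\Bigl(1+\frac ud\Bigr)^d\Bigl(\frac{d+u}{u}\Bigr)^u\le\Bigl(\frac{e(d+u)}u\Bigr)^u\le\Bigl(\frac{3er}t\Bigr)^u,$$
where we used $d\le2r$.

For a given $s$, there are two values of $\sigma$ and at most $2(d-2s)+1\le4(k-s)+3\le4u$ pairs $(a,b)$. Summing over $s=0,\ldots,k$ gives the bound. □

**Theorem 2.**
Let $\mu$ be a finitely supported distribution on $\mathbb R^d$, and let $R$ consist of $r=k+t$ independent draws from $\mu$, where $t\ge1$. For every $\delta>0$,
$$\Pr[D_\mu(R)\le\delta]\le\Bigl(\frac{200\,r^2\delta}{t^2}\Bigr)^t .$$

(Proof)
We may assume that $200r^2\delta/t^2\le1$, and in particular that $\delta\le1/200$. As in the usual double sampling argument, draw $L=\lceil t/\delta\rceil$ further points from $\mu$, and let $N=r+L$. Let $\mathcal E$ be the event that $\{1,\ldots,r\}$ is separable among these $N$ points.

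If $D_\mu(R)\le\delta$, then $R$ lies in a halfspace of measure at most $\delta$. All further points miss this halfspace with probability at least $(1-\delta)^L$. Hence
$$\Pr[D_\mu(R)\le\delta]\le(1-\delta)^{-L}\Pr[\mathcal E]\le \exp\Bigl(\frac{t+\delta}{1-\delta}\Bigr)\Pr[\mathcal E]\le 2.75^t\Pr[\mathcal E].$$

By symmetry, $\Pr[\mathcal E]$ is the expected number of separable sets of size $r$, divided by $\binom Nr$. Also, $\binom N{r-u}\big/\binom Nr\le(r/L)^u$. Put
$$\xi=\frac{3er^2}{tL}\le\frac{3er^2\delta}{t^2}\le0.041 .$$
Proposition 3 and the inequality $t+i\le t(1+i)$ give
$$\Pr[\mathcal E]\le8\sum_{u\ge t}u\,\xi^u\le\frac{8t\,\xi^t}{(1-\xi)^2}\le(8.7\,\xi)^t .$$
The theorem follows because $2.75\cdot8.7\cdot3e<200$. □

**Corollary 1.**
For $r=k+t$ with $t\ge1$, we have $D_\mu(R)>t^2/(400r^2)$ with probability at least $1-2^{-t}$. Moreover,
$$\frac{t^2}{400r^2}\le\Delta(d,r)\le \frac{t^2}{r^2}.$$

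(Proof)
Let $\delta_0=t^2/(200r^2)$. The first claim is Theorem 2 with $\delta=\delta_0/2$. Integrating the same theorem gives $E[D_\mu(R)]\ge\int_0^{\delta_0}(1-(\delta/\delta_0)^t)\,d\delta\ge\delta_0/2$. The upper bound is Proposition 2. □

This determines how many sample points Algorithm 2 of [1] needs in one halfspace. Let $h^*$ be a valid halfspace, and condition on at least $k+t$ of the independent draws falling in $h^*$. The algorithm tries all partitions of the sample, so it finds a valid halfspace containing these draws. With probability at least $1-2^{-t}$, this halfspace covers a fraction $t^2/(400(k+t)^2)$ of $h^*\cap POS$.

For large $d$, the fraction $1/(d+1)$ which [1] approaches through center points is therefore reached with $d/2+O(\sqrt d)$ draws in $h^*$. By Proposition 2, $d/2+\Omega(\sqrt d)$ draws are necessary to guarantee this fraction in expectation for an arbitrary halfspace containing them.

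## 4 Upper Bounds and a Covering Algorithm

We turn Theorem 2 into a covering theorem by the method of Alon and Kleitman [2]. The argument works for any family of halfspaces, and it allows each small subset to use $K$ halfspaces.

We use the $\varepsilon$-net theorem in the following form [3]. For a finite set system of VC-dimension at most $v$, a distribution on its ground set, and $0<\varepsilon\le1/2$, some $O((v/\varepsilon)\log(1/\varepsilon))$ elements meet every set of measure at least $\varepsilon$.

**Theorem 3.**
Let $P\subseteq\mathbb R^d$ be finite, and let $\mathcal H$ be any family of halfspaces. For integers $K,t\ge1$, put
$$q=k+t,\qquad p=K(q-1)+1,\qquad \rho=400\,\frac{q^2}{t^2}\binom pq^{1/t}.$$
If every set of at most $p$ points of $P$ is covered by at most $K$ members of $\mathcal H$, then $P$ is covered by $O(d\rho\log\rho)$ members of $\mathcal H$.

(Proof)
Keeping one halfspace for each intersection with $P$, we may assume that $\mathcal H$ is finite. Let $\mu$ be any distribution on $P$, and make $p$ independent draws. By the pigeonhole principle, some $q$ of the draws lie in one member of $\mathcal H$. By symmetry, the first $q$ draws $R$ do so with probability at least $1/\binom pq$.

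On the other hand, Theorem 2 gives
$$\Pr[D_\mu(R)\le1/\rho]\le2^{-t}\Big/\binom pq .$$
So for some outcome, $R$ lies in a member $h$ of $\mathcal H$ and $D_\mu(R)>1/\rho$. In particular, $\mu(h)>1/\rho$.

As this holds for every $\mu$, the minimax theorem yields a distribution on $\mathcal H$ under which each set $\mathcal H_x=\{h\in\mathcal H\mid x\in h\}$, $x\in P$, has measure at least $1/\rho$.

Represent the halfspace $w\cdot x\ge\theta$ by $(w,\theta)\in\mathbb R^{d+1}$. The sets $\mathcal H_x$ are then cut out by homogeneous linear inequalities, so their VC-dimension is at most $d+1$. A $(1/\rho)$-net for them is the required cover. □

For $t=1$ the hypothesis concerns subsets of size $K\lfloor d/2\rfloor+1$. This size is optimal for all $K$ and all $d\ge2$. In the instance of Proposition 1, any $K\lfloor d/2\rfloor$ positive points are covered by $K$ valid halfspaces, while the whole set needs $\lceil n/k\rceil$.

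Taking $K=1$ and the family of valid halfspaces, and using Theorem 1, we obtain our answer to Problem 1.

**Corollary 2.**
For $q=k+t\le d$ with $t\ge1$,
$$d-q+2\le c(d,q)\le O\!\left(d\,\frac{q^2}{t^2}\log\frac{2q}t\right).$$
In particular, $c(d,\lfloor d/2\rfloor+1)=O(d^3\log d)$ for $d\ge 2$. For each fixed $\alpha$ with $1/2<\alpha<1$, we have $c(d,\lfloor\alpha d\rfloor)=\Theta(d)$ as $d\to\infty$, with constants depending on $\alpha$.

The same upper bound applies to the special families of Section 1. For a polytope, let $\mathcal H$ consist of the outer halfspaces of its facets. For balls in $\mathbb R^{d-1}$, map the ball with center $a$ and radius $s$ to the point $(a,\|a\|^2-s^2)$. The ball contains $z$ exactly when this point lies in the halfspace $\{(x,y)\mid y\le2z\cdot x-\|z\|^2\}$.

Finally, a cover can be computed by repeating the sampling step of [1]. Each test for a valid halfspace below is one linear program.

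ALGORITHM 1 (parameters $K$ and $q=k+t$)
  $U\leftarrow POS$; $H\leftarrow\emptyset$;
  **while** $U\ne\emptyset$ **do**
    Let $R$ consist of $q$ independent uniform draws from $U$;
    **if** $R$ is coverable **then**
      Let $h$ be any valid halfspace containing $R$;
      **if** $|h\cap U|>\dfrac{t^2}{400Kq^2}|U|$ **then** $H\leftarrow H\cup\{h\}$ and $U\leftarrow U-h$;
  Output $H$;

**Proposition 4.**
Suppose that either (a) $K=1$ and any $q$ or fewer positive points are coverable, or (b) some $K$ valid halfspaces cover $POS$. Then Algorithm 1 outputs a cover of $POS$ by at most $1+400K(q/t)^2\ln n$ valid halfspaces. The expected number of linear programs solved is at most $2K^qn$.

(Proof)
In case (a), every sample is coverable, so each trial adds a halfspace with probability at least $1/2$ by Corollary 1.

In case (b), some valid halfspace $h^*$ contains at least $|U|/K$ points of $U$. All draws fall in $h^*$ with probability at least $K^{-q}$. Conditioned on this, Corollary 1 applied to $h^*\cap U$ shows that a halfspace is added with probability at least $1/2$.

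Each addition removes more than a fraction $t^2/(400Kq^2)$ of $U$, and there are at most $n$ additions. Both bounds follow. □

In case (a), with rational input and $q\le d$, the expected running time is polynomial even when $d$ is part of the input. We do not know whether $c(d,\lfloor d/2\rfloor+1)=O(d)$, or whether $c(d,d-1)$ is bounded by a constant.
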